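# Choosing How to Search for "Arms": An Asymptotically Sharp Guarantee for Index Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker with discounted, bounded payoffs explores independent alternatives and searches for new ones. She also chooses among finitely many ways of exploring and searching. An index policy is optimal when every option has a dominant mode of use, a case that covers the theorem of Fershtman and Pavan (2025) for bounded payoffs. The main result dispenses with dominance. Suppose search costs only time, and the value of continuing with an empty consideration set never exceeds $H\ge1$ times the initial optimal payoff. Then an explicit index policy earns at least the fraction $1/\big(4+\sqrt{\tfrac12\ln H}\big)$ of the optimum. Across problems and discount factors, the worst ratio of the optimal payoff to that of the best index policy is asymptotic to $\sqrt{\tfrac12\ln H}$ as $H\to\infty$. With direct search costs no ratio can be guaranteed, but the same policy satisfies a bound that accounts for these costs separately.

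**Keywords:** Search, experimentation, consideration sets, bandit superprocesses, index policies, commitment gap.

## 1 Introduction

A decision-maker (DM) who builds her consideration set (CS) over time usually decides more than when to search. A buyer chooses where to advertise, and today's campaign affects what tomorrow's can find. Having found a supplier, she chooses between a pilot order and a full contract.

Fershtman and Pavan (2025, Theorem 1) show that an index policy is optimal when there is one way to search and one way to explore each alternative. They also show by example that the conclusion can fail once an arm has several modes of use. This paper extends their theorem to problems in which search and every alternative are Markov decision processes. It determines, to leading order, how much an index policy can lose.

Exact optimality survives if every option has a dominant mode in the sense of Whittle (1980). Otherwise, the loss is governed by how much the prospects of search can improve. Let $H\ge1$ bound the ratio of the value of any search state, with an empty CS, to the initial optimal payoff. If search has no direct cost, one explicit index policy is within a factor

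$$4+\sqrt{\tfrac12\ln H}$$

of the optimum. This holds for every discount factor and any number of alternatives and searches. The policy secures a quarter of the optimum when $H=1$, and more than a seventh when $H=10^6$.

As $H$ grows, both the square root and the coefficient $\frac12$ are best possible. The matching examples have a patient DM, two modes of search, and ordinary bandit arms as alternatives. Thus the constant guarantees known for a fixed set of alternatives have no counterpart when the CS is endogenous and the search technology is unrestricted.

The policy keeps one number in addition to the state of the search technology, and attaches one price to each alternative on arrival. These numbers determine how each option is used. Indexes determine when.

**Outline.** Section 2 sets up the model. Section 3 states the main theorem and its implications, and Section 4 discusses it. Section 5 treats procurement, and Section 6 concludes. Proofs are in the Appendix.

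### 1.1 Related literature

Index theorems with arriving arms go back to Whittle (1981), Varaiya, Walrand and Buyukkoc (1985), and Weiss (1988), who build on Gittins and Jones (1974). Economic treatments include Keller and Oldale (2003), Zhang (2026), and Fershtman and Pavan (2025), whose model is the starting point here.

Arms with internal decisions are called superprocesses (Nash, 1973). For a fixed set of them, Whittle (1980) proves an index theorem under a dominance condition; see also Glazebrook (1982). Brown and Smith (2013) show that Whittle's payoff formula is an upper bound without that condition. Part (1) of Theorem 1 adapts these arguments to search. It uses surrogate values, an idea developed by Weber (1992), Kleinberg, Waggoner and Weyl (2016), and Chawla, Christou, Harlev and Scully (2024). The contribution of this paper lies in Parts (2)–(4).

The closest approximation results concern undiscounted selection from a fixed set. Bowers, Lindgren and Waggoner (2025) obtain half of the optimum by examining decision processes one at a time against posted prices, a device I also use. Chawla, Christou and Dang (2025) obtain $1-1/e$ while fixing each process's internal decision rule in advance. Beyhaghi and Kleinberg (2019) had obtained that fraction for optional inspection. The loss from fixing these rules is known as the commitment gap.

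When the DM controls what is sampled, factors of two are known for undiscounted submodular probing (Bradac, Singla and Zuzic, 2019) and for batching a fixed set of boxes (Dughmi, Kalayci, Livanos and Prasad, 2026). The latter paper also gives guarantees that treat rewards and costs separately. These models lack the combination of discounting and a stochastically evolving supply of alternatives that makes the gap unbounded here.

The proof of the guarantee borrows two further ideas. One is the argument behind the factor two in the prophet inequality (Krengel and Sucheston, 1978). The other is the comparison of value functions at rescaled outside options, due to Scully and Doval (2024). The new step is to let the rescaling factor fall as alternatives accumulate.

## 2 Model

Time is discrete and the discount factor is $\delta\in(0,1)$. Each period the DM explores one alternative in her CS, searches, or takes an outside option that pays zero. When she explores or searches, she also picks a *mode* $a$ from a finite set $A$.

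**Alternatives.** An alternative has a state $x\in\Omega^P$. Exploring it in mode $a$ yields the expected flow payoff $u(x,a)$, which may be negative. Its state then moves to $x'\sim Q^P(\cdot\mid x,a)$.

**The search technology.** Search has a state $\omega\in\Omega^S$. Searching in mode $a$ takes one period and has expected direct cost $c(\omega,a)\ge0$. It produces $(\omega',b)\sim Q^S(\cdot\mid\omega,a)$. Here $\omega'$ is the new search state, and the *batch* $b=(x_1,\dots,x_n)$ lists the states of the alternatives added to the CS. A batch is finite and may be empty.

Options that are not selected keep their states. States record everything the DM observes, and the laws above hold conditionally on the whole past. The state spaces are standard Borel and all primitives are measurable. The cost $c$ is bounded, and $|u|\le\bar u$ for some $\bar u>0$.

**Objective.** The state $\mathcal S=(\omega,b)$ of the problem consists of the search state and the list of alternatives in the CS. The initial state is $\mathcal S_0=(\omega_0,b_0)$.

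For a policy $\chi$, let $R(\chi)$ be $1-\delta$ times the expected discounted sum of exploration payoffs. Define $C(\chi)$ in the same way for direct search costs. The DM maximizes $V(\chi)=R(\chi)-C(\chi)$. Let $V^*(\mathcal S)$ be the supremum over all, possibly randomized, policies starting from $\mathcal S$.

**Remark.** A problem is *single-mode* if $|A|=1$. With bounded payoffs and nonnegative search costs, the model of Fershtman and Pavan (2025) is single-mode: $x$ is a category and a signal history, and $\omega$ is the history of search outcomes. A mode that can be chosen only once, as in their meta-arm example, is covered by recording the choice in $x$.

## 3 Index policies and key implications

Write $m\vee m'=\max\{m,m'\}$. For $m\ge0$, the value of an alternative to a DM who can retire on the flow payoff $m$ solves

$$\Phi(x,m)=m\vee\max_a\Phi_a(x,m),\qquad \Phi_a(x,m)=(1-\delta)u(x,a)+\delta\,\mathbb E[\Phi(x',m)\mid x,a].\tag{1}$$

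There is a random variable $X_x\in[0,\bar u]$, the *surrogate value* of $x$, such that $\Phi(x,m)=\mathbb E[m\vee X_x]$ for all $m\ge0$. Surrogate values of different options are always drawn independently. Let $X_b$ be the largest surrogate value in the batch $b$, with $X_\emptyset=0$.

For search, define

$$W(\omega,m)=m\vee\max_aW_a(\omega,m),\qquad W_a(\omega,m)=-(1-\delta)c(\omega,a)+\delta\,\mathbb E[W(\omega',m\vee X_b)\mid\omega,a].\tag{2}$$

Again $W(\omega,m)=\mathbb E[m\vee X_\omega]$ for a surrogate value $X_\omega\in[0,\bar u]$. The Appendix checks that these objects exist. Let $F_x$ and $F_\omega$ be the distribution functions of $X_x$ and $X_\omega$. The *indexes* are

$$\mathcal I^P(x)=\min\{m\ge0:\Phi(x,m)=m\},\qquad \mathcal I^S(\omega)=\min\{m\ge0:W(\omega,m)=m\}.$$

A mode $a$ is *dominant* at $x$ if $\Phi_a(x,m)=\Phi(x,m)$ whenever $0\le m<\mathcal I^P(x)$. Dominance at $\omega$ is defined in the same way, using $W$ and $\mathcal I^S$.

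### 3.1 Performance of index policies

Under an index policy, the way an option is used cannot depend on what the DM learns by exploring other options. To formalize this, let the *search history* consist of $\mathcal S_0$ and the modes and outcomes $(\omega',b)$ of all past searches.

**Definition 1 (Protocol and index policy).** *A protocol specifies the mode of search as a function of the search history. It specifies the mode of each alternative as a function of the search history through its arrival, its position in its batch, and its own history.*

*Once these histories are recorded in the states, a protocol defines a single-mode problem. The protocol's index policy selects an option with the highest index in that problem, or the outside option if all indexes are zero.*

Let $V^I$ be the supremum of the payoffs of index policies from $\mathcal S_0$.

The following construction produces the protocol used in the theorem. To *price* a batch $b=(x_1,\dots,x_n)$ against $y\ge0$, set

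$$m_n=y,\qquad m_{i-1}=\Phi(x_i,m_i)\quad(i=n,\dots,1),\qquad \Psi_b(y)=m_0,$$

and give alternative $i$ the price $m_i$. Define $L$ and $\Lambda$, for $r\ge0$, by

$$\Lambda(\omega,b,r)=\Psi_b\big(L(\omega,r)\big)\vee L\big(\omega,\Psi_b(r)\big),\tag{3}$$

$$L(\omega,r)=r\vee\max_a\Big\{-(1-\delta)c(\omega,a)+\delta\,\mathbb E[\Lambda(\omega',b,r)\mid\omega,a]\Big\}.\tag{4}$$

The number $r$ is the expected value of a reserve of untouched alternatives. The two terms in (3) correspond to trying a new batch at once and to adding it to the reserve.

**Definition 2 (Reserve protocol).** *Start with $r=0$ and treat $b_0$ as the first batch. Suppose a batch $b$ has just arrived and the search state is now $\omega$.*

- *If the first term in (3) is at least the second, price $b$ against $L(\omega,r)$.*
- *Otherwise, price $b$ against $r$, and then replace $r$ by $\Psi_b(r)$.*

*An alternative with state $x$ and price $m$ is explored in a mode that maximizes $\Phi_a(x,m)$. Search uses a mode that attains the inner maximum in (4). Ties between modes are broken in a fixed order.*

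Denote the index policy of this protocol by $\chi^R$.

**Theorem 1 (Performance of index policies).**

1. *For every state $\mathcal S=(\omega,(x_1,\dots,x_n))$,*
$$V^*(\mathcal S)\le\int_0^\infty\Big(1-F_\omega(v)\prod_{i=1}^nF_{x_i}(v)\Big)\,dv.\tag{5}$$
*If every state of every option has a dominant mode, equality holds and $V^I=V^*(\mathcal S_0)$. It is then optimal to use any option with the highest index in a dominant mode, taking the outside option if all indexes are zero.*

2. *Let $B>0$ satisfy $V^*(\omega,\emptyset)\le B$ for all $\omega$. For every $\varepsilon\in(0,B/2]$ and every policy $\chi$,*
$$V(\chi^R)\ge\frac{R(\chi)}{K_\varepsilon}-C(\chi)-\varepsilon,\qquad\text{where } K_\varepsilon=2+\sqrt{1+\tfrac12\ln\frac{B}{2\varepsilon}}.\tag{6}$$

3. *Suppose $c\equiv0$, $V^*(\mathcal S_0)>0$, and $V^*(\omega,\emptyset)\le H\,V^*(\mathcal S_0)$ for all $\omega$, where $H\ge1$. Then*
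$$V(\chi^R)\ge\frac{V^*(\mathcal S_0)}{4+\sqrt{\frac12\ln H}}.\tag{7}$$

4. *For every $\gamma\in(0,1)$ and all sufficiently large $H$, some problem satisfying the assumptions of Part (3) has*
$$V^I\le\frac{V^*(\mathcal S_0)}{\gamma\sqrt{\frac12\ln H}}.$$
*This problem has finite state spaces, payoffs in $[0,1]$, two modes of search, and one mode for each alternative. Its discount factor depends on $\gamma$ and $H$.*

In a single-mode problem the only mode is dominant. Part (1) then gives Theorem 1 of Fershtman and Pavan (2025) for bounded payoffs, with indexes truncated at zero. The Appendix recovers their payoff formula and recursive search index. Part (1) also shows that a protocol's index policy is best among all policies that follow the protocol. In particular, $\chi^R$ is exactly optimal in single-mode problems.

Parts (2) and (3) require no dominance. Their bounds on $V^*(\omega,\emptyset)$ always hold with $B=\bar u$ and $H=\bar u/V^*(\mathcal S_0)$, although much smaller values may be available. The policy $\chi^R$ does not depend on $B$, $H$ or $\varepsilon$.

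Parts (3) and (4) together show that the supremum of $V^*(\mathcal S_0)/V^I$ over the problems in Part (3) is

$$(1+o(1))\sqrt{\tfrac12\ln H}\qquad\text{as }H\to\infty.$$

### 3.2 Implications for exploration and CS expansion

If search has no direct cost and no search state is worth more than the initial problem, Part (3) gives a quarter of the optimum. The next result shows that, for a constant guarantee, it is not enough to leave the DM a single mode of search. It also explains why direct costs appear separately in (6).

**Proposition 1 (Limits of index policies).** *Fix an integer $\rho\ge1$.*

1. ***Modes of exploration alone.*** *There is a problem with $c\equiv0$, one mode of search, and at most one alternative per batch, in which $V^*(\mathcal S_0)>\rho V^I$.*

2. ***Direct search costs.*** *There is a problem in which $V^I=0$, although some policy has $R(\chi)>\rho\,C(\chi)>0$.*

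## 4 Discussion

**Why a square root.** The following is only intuition for Lemma 3. The proof compares a DM holding a reserve $r$ with an unconstrained DM holding a sure fallback $Kr$. It maintains that the second earns at most $K$ times as much as the first.

Let $\ell$ be the first DM's continuation value. A small batch that raises her reserve by $dr$ can upset the comparison by about $(1-Kr/\ell)\,dr$. Lowering $K$ by $|dK|$ recovers $\ell\,|dK|$. The most demanding case is $\ell=2Kr$, which requires $|dK|=dr/(4Kr)$. Integrating gives $K^2=\frac12\ln(1/r)+\text{constant}$.

**Why the loss occurs.** In the examples for Part (4), the DM can advance slowly towards better alternatives. She can also gamble on a shortcut whose failure ends all search. The gamble pays only if she has just found a good alternative to fall back on. A protocol cannot condition the mode of search on that event, and the small resulting losses accumulate as the prospects of search improve.

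**Several search channels.** The state $\omega$ may describe many channels, with the mode selecting one of them. The channels may draw on a common pool or be informative about one another. Parts (2) and (3) therefore do not need the independence across channels that Fershtman and Pavan (2025, Section 4) assume.

## 5 Application: Targeted Solicitation in Procurement

### 5.1 Environment

Consider a variant of the procurement problem of Fershtman and Pavan (2025). The buyer maximizes total surplus and starts with no suppliers. Firms belong to finitely many categories $\xi$. A firm's category, including its cost, is observed on discovery, so there are no incentive constraints.

The numbers of firms in the categories are independent Poisson variables with means $\lambda_\xi$. Campaign $a$ takes one period and has no direct cost. It finds each undiscovered firm of category $\xi$ independently with probability $\rho_a(\xi)$. A firm can be hired under finitely many contract formats, which affect both the bounded flow surplus and what is learned about that firm.

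### 5.2 Performance of the index policy

**Proposition 2.** *In this environment, $\chi^R$ attains at least one quarter of the maximal expected surplus.*

The buyer can thus choose the sequence of campaigns without regard to the performance of her suppliers. Their performance needs to affect only whether and when the next campaign is launched.

## 6 Conclusions

With several modes of search and exploration, index policies can lose optimality, but their loss grows very slowly with the scope for search to improve. When search costs only time, the worst-case factor is asymptotic to $\sqrt{\frac12\ln H}$. I have not determined the best constant at $H=1$, the worst case for a fixed discount factor, or the growth rate when only the alternatives have several modes.

## A Proofs

**Preliminaries.** Let $\mathcal F$ be the set of nondecreasing convex functions $f$ on $[0,\infty)$ with $f(m)=m$ for $m\ge\bar u$. Every $f\in\mathcal F$ is 1-Lipschitz and satisfies $f(m)\ge m$. Its right derivative is the distribution function of a variable $X\in[0,\bar u]$, and integrating gives $f(m)=\mathbb E[m\vee X]$.

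The set $\mathcal F$ is closed under finite maxima, composition, mixtures and pointwise limits. If $f\in\mathcal F$ and $y\le(1-\delta)\bar u$, then $m\mapsto m\vee(y+\delta f(m))$ also belongs to $\mathcal F$.

Consider functions that are measurable in the state and belong to $\mathcal F$ in the scalar argument. They are jointly measurable, as are their right derivatives. The right-hand sides of (1), (2) and (4) map this class into itself. They are monotone $\delta$-contractions in the supremum metric. Hence $\Phi$, $W$ and $L$ exist, are unique in this class, and are the limits of the iterates that start from the identity. Also $\Psi_b\in\mathcal F$ and $\Lambda(\omega,b,\cdot)\in\mathcal F$.

**Proof of Theorem 1.** Part (1) is a verification argument. Part (2) compares (2) with (4) one batch at a time, and Part (3) follows by choosing $\varepsilon$. Part (4) is an explicit construction.

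**Part (1).** The right-hand side of (5) equals

$$U(\mathcal S)=\mathbb E[X_\omega\vee X_{x_1}\vee\dots\vee X_{x_n}].$$

Let $M$ be the largest of the $X_{x_i}$, with $M=0$ if the CS is empty. Let $Y_i$ be the largest surrogate value other than $X_{x_i}$, including $X_\omega$. Write $\mathcal S'$ for the next state.

If the DM searches in mode $a$, independence gives

$$U(\mathcal S)=\mathbb E\,W(\omega,M)\ge\mathbb E\,W_a(\omega,M)=-(1-\delta)c(\omega,a)+\delta\,\mathbb E\,U(\mathcal S').\tag{8}$$

If she explores alternative $i$ in mode $a$, it gives

$$U(\mathcal S)=\mathbb E\,\Phi(x_i,Y_i)\ge\mathbb E\,\Phi_a(x_i,Y_i)=(1-\delta)u(x_i,a)+\delta\,\mathbb E\,U(\mathcal S').\tag{9}$$

For the outside option, $U(\mathcal S)\ge\delta U(\mathcal S)$. Since $U$ is bounded, iterating these inequalities along any policy proves (5).

Each surrogate value is almost surely at most its option's index. If search has the highest index and that index is positive, then $M\le\mathcal I^S(\omega)$. A dominant mode makes (8) an equality, with continuity covering $M=\mathcal I^S(\omega)$. Likewise, if alternative $i$ has the highest index and it is positive, then $Y_i\le\mathcal I^P(x_i)$ and a dominant mode makes (9) an equality. If all indexes are zero, then $U(\mathcal S)=0$.

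The stated policy therefore earns $U$, however ties are broken. Always using the first dominant mode is a protocol. Applying what was just proved to that protocol's single-mode problem gives $V^I=V^*(\mathcal S_0)$.

*The single-mode formulas.* In a single-mode problem, add a safe alternative paying $m>0$, enlarging $\bar u$ if needed. The optimal payoff becomes $f(m)=\mathbb E[m\vee X_\omega\vee M]$. It is attained by following the indexes until the first time $\kappa(m)$ at which none exceeds $m$, and then retiring.

As a function of the safe payoff, this fixed policy's value is affine with slope $\mathbb E\,\delta^{\kappa(m)}$, and it supports $f$ at $m$. Hence $\mathbb E\,\delta^{\kappa(m)}=F_\omega(m)\prod_iF_{x_i}(m)$ for almost every $m$. This turns (5) into the payoff formula of Fershtman and Pavan.

With an empty CS, $f=W(\omega,\cdot)$. So $\mathcal I^S(\omega)>m$ exactly when some rule that begins with search earns more than $m$ per unit of expected discounted time before stopping. Thus $\mathcal I^S$ is the positive part of their search index. At $m=\mathcal I^S(\omega)>0$, break the first tie in favor of search and later ties in favor of retirement. The payoff is exactly $m$, which is their recursive formula.

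**Part (2).** *Step 1: a lower bound on the payoff of $\chi^R$.*

**Lemma 1.** *$V(\chi^R)\ge\Lambda(\omega_0,b_0,0)$. Moreover, $L(\omega,r)\le B+r$ for all $\omega$ and $r$.*

**Proof of Lemma 1.** A *trial* of an alternative with price $m$ explores it, in the modes of Definition 2, for as long as $\Phi(x,m)>m$. Let $\tau\in\{0,1,\dots,\infty\}$ be the length of the trial and $u_t$ its flow payoffs. Iterating (1) gives

$$\Phi(x,m)=\mathbb E\Big[(1-\delta)\sum_{t<\tau}\delta^tu_t+\delta^\tau m\Big].$$

Suppose $b$ is priced against $y$. Run its trials in the order $1,\dots,n$, and follow them by a continuation that is independent of them and has expected value $y$. By backward induction, the total value is $\Psi_b(y)$.

Now consider the following policy. A batch in the first case of Definition 2 is tried immediately. A batch in the second case is put in reserve. After handling a batch, the DM is at a *checkpoint* $(\omega,r)$.

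If $L(\omega,r)>r$ at a checkpoint, she searches. Otherwise she tries the reserved batches, most recent first, and then takes the outside option forever. By induction on the number of reserved batches, this last course is worth exactly $r$.

Truncate the policy at its $k$-th checkpoint, if reached, and award the discounted terminal value $L(\omega,r)$. By (3), the expected payoff for $k=1$ is $\Lambda(\omega_0,b_0,0)$. By (3) and (4), it is unchanged when $k$ increases by one. At least one period separates consecutive checkpoints, and all values involved are bounded. Letting $k\to\infty$ shows that the policy earns $\Lambda(\omega_0,b_0,0)$.

This policy follows the reserve protocol. By Part (1), applied to the protocol's single-mode problem, $\chi^R$ earns at least as much. Starting instead from $(\omega,\emptyset)$ shows that $L(\omega,0)\le V^*(\omega,\emptyset)\le B$. The Lipschitz property gives the second claim. □

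*Step 2: the rescaling factor.* For $r>0$, set

$$k(r)=\sqrt{\max\Big\{\tfrac14,\;1+\tfrac12\ln\frac B{2r}\Big\}},\qquad K(r)=2+k(r),\qquad T(r)=rK(r).$$

The function $K$ is continuous and nonincreasing, and $K(\varepsilon)=K_\varepsilon$.

**Lemma 2.** *$T$ is increasing. If $T(r)<B+r$ and $s\ge r$, then*

$$K(r)-K(s)\ge\frac{s-r}{4s\,k(s)}.$$

**Proof of Lemma 2.** Where $k>\frac12$, we have $k'(v)=-1/(4vk(v))$, so $(vk(v))'=k(v)-1/(4k(v))\ge0$. Elsewhere $k$ is constant. Thus $vk(v)$ is nondecreasing, and both $T(v)$ and $T(v)-v$ are increasing.

At $v=B/2$ we have $k(v)=1$ and $T(v)-v=B$. The hypothesis therefore implies $k(r)>1$. If $k(s)=\frac12$, the left-hand side of the claim exceeds $\frac12$ and the right-hand side does not. If $k(s)>\frac12$, then

$$K(r)-K(s)=\int_r^s\frac{dv}{4vk(v)}\ge\frac{s-r}{4sk(s)}.\qquad\square$$

*Step 3: the arrival of one batch.*

**Lemma 3.** *Let $w,l\in\mathcal F$ and $r>0$. Suppose that $l(r)\le B+r$ and that $w(T(s))\le K(s)l(s)$ for all $s\ge r$. Then, for every batch $b$,*

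$$\mathbb E\,w\big(T(r)\vee X_b\big)\le K(r)\Big[\Psi_b(l(r))\vee l(\Psi_b(r))\Big].$$

**Proof of Lemma 3.** Let

$$G(y)=\sum_i\mathbb E(X_{x_i}-y)^+=\sum_i\big(\Phi(x_i,y)-y\big).$$

Each summand is nonnegative, convex and nonincreasing. When $b$ is priced against $y$, every price $m_i$ is at most $\Psi_b(y)$. Hence

$$G(\Psi_b(y))\le\sum_i\big(\Phi(x_i,m_i)-m_i\big)=\Psi_b(y)-y.\tag{10}$$

Because $w$ is nondecreasing and 1-Lipschitz,

$$\mathbb E\,w\big(T(r)\vee X_b\big)\le w(y)+G(y)\qquad\text{for every }y\ge T(r).\tag{11}$$

Put

$$z=l(r),\qquad r'=\Psi_b(r),\qquad \ell=\Psi_b(z)\vee l(r'),\qquad d=r'-r,\qquad e=\ell-z.$$

Then $d,e\ge0$, and (10) gives

$$G(r')\le d,\qquad G(\ell)\le G(\Psi_b(z))\le e.\tag{12}$$

By (11), it suffices to find $y\ge T(r)$ with $w(y)+G(y)\le K(r)\ell$.

*Case 1: $T(r)\ge z$.* Take $y=T(r)+e$, so that $y\ge\ell$. Then

$$w(y)+G(y)\le K(r)z+2e\le K(r)\ell.$$

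*Case 2: $d=0$.* Take $y=T(r)$. Then $G(y)\le G(r')=0$ and $w(y)\le K(r)z\le K(r)\ell$.

*Case 3: $T(r)<z$ and $d>0$.* The continuous function $s\mapsto K(s)(r'-s)$ exceeds $d$ at $s=r$ and vanishes at $s=r'$. Choose $s\in(r,r')$ at which it equals $d$. Write $\kappa=K(s)$ and take $y=T(s)\ge T(r)$.

We have $s=\frac1\kappa r+(1-\frac1\kappa)r'$. Convexity of $l$ gives $l(s)\le\frac1\kappa z+(1-\frac1\kappa)\ell$, and so

$$w(y)\le\kappa\,l(s)\le\kappa\ell-e.\tag{13}$$

Let $g=y-r'$. From $r'=s+d/\kappa$ we obtain

$$d=\frac{\kappa(s-r)}{\kappa-1},\qquad g=\frac{\kappa(\kappa-2)s+r}{\kappa-1}>0.$$

Lemma 2 applies because $T(r)<z\le B+r$. It yields

$$\frac d{4g}\le\frac{s-r}{4(\kappa-2)s}\le K(r)-\kappa.\tag{14}$$

If $y\ge\ell$, then $G(y)\le e$. Otherwise $y=(1-\theta)r'+\theta\ell$ with $\theta=g/(\ell-r')\in[g/\ell,1)$, and convexity with (12) gives $G(y)\le d(1-g/\ell)+e$. Since $1-v\le1/(4v)$ for all $v>0$, in both cases

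$$G(y)\le e+\frac{d\,\ell}{4g}\le e+(K(r)-\kappa)\ell,$$

where the last step uses (14). Adding (13) completes the proof. □

*Step 4: induction.* Let $\widehat W$ solve (2) with the cost $K_\varepsilon c$ in place of $c$. Let $\widehat W_n$ and $L_n$ be the iterates for $\widehat W$ and $L$, starting from the identity. By monotonicity and Lemma 1, $L_n(\omega,r)\le L(\omega,r)\le B+r$. I claim that

$$\widehat W_n(\omega,T(r))\le K(r)L_n(\omega,r)\qquad\text{for all }\omega\text{ and all }r\ge\varepsilon.\tag{15}$$

For $n=0$ this is an equality. Assume it for $n$, and define $\Lambda_n$ from $L_n$ by (3). Apply Lemma 3 to each outcome $(\omega',b)$, and use $c\ge0$ and $K_\varepsilon\ge K(r)$. For every mode $a$,

$$-(1-\delta)K_\varepsilon c(\omega,a)+\delta\,\mathbb E\,\widehat W_n(\omega',T(r)\vee X_b)\le K(r)\Big\{-(1-\delta)c(\omega,a)+\delta\,\mathbb E\,\Lambda_n(\omega',b,r)\Big\}.$$

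Maximize over $a$, and then take the maximum with $T(r)=K(r)r$. This gives (15) for $n+1$. Passing to the limit gives (15) for $\widehat W$ and $L$.

Finally, apply (5) to the problem with cost $K_\varepsilon c$, then Lemma 3 to $b_0$, and then the Lipschitz property and Lemma 1:

$$R(\chi)-K_\varepsilon C(\chi)\le\mathbb E\,\widehat W(\omega_0,T(\varepsilon)\vee X_{b_0})\le K_\varepsilon\Lambda(\omega_0,b_0,\varepsilon)\le K_\varepsilon\big(V(\chi^R)+\varepsilon\big).$$

This is (6).

**Part (3).** Let $h=\sqrt{\frac12\ln H}$. Take $B=HV^*(\mathcal S_0)$ and $\varepsilon=V^*(\mathcal S_0)\exp(-2h)/50$. Since $1+\ln5<25/9$,

$$K_\varepsilon=2+\sqrt{h^2+h+1+\ln5}\le h+\tfrac{11}3.$$

Using $(h+4)^2\le16\exp(h/2)$,

$$\frac1{K_\varepsilon}-\frac1{h+4}\ge\frac1{3(h+4)^2}\ge\frac{\exp(-h/2)}{48}\ge\frac{\exp(-2h)}{50}.$$

Taking the supremum over $\chi$ in (6) gives (7).

**Part (4).** *Step 1: the problem.* Since $(1-q)/\ln(1/q)\to1$ as $q\uparrow1$, we can fix $q\in(0,1)$, an integer $D\ge1$, and $\beta>0$ such that

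$$\tfrac12\gamma^2\ln(1/q)<\beta<(1-q)\big(\tfrac12-q^D\big).\tag{16}$$

For integers $j\ge0$, define

$$h_j=\sqrt{\beta j},\qquad y_j=\frac1{1\vee2h_j},\qquad p_j=(1-q)y_j,\qquad \tau_j=y_jq^j,\qquad \pi_j=q^D(1-y_j).$$

Let $n=\lfloor\ln H/\ln(1/q)\rfloor$ and $\delta=q^{1/N}$, where the integer $N$ is chosen in Step 4.

An alternative of type $j$ has an independent hidden value $Z_j$, equal to $q^j$ with probability $p_j$ and to zero otherwise. Its first exploration pays nothing and reveals $Z_j$. Every later exploration pays $Z_j$.

Search has no direct cost and moves down through levels $n,n-1,\dots,0$. It starts at level $n$, with one alternative of type $n$ in the CS. Reaching a lower level $j$ adds one alternative of type $j$. At level $j\ge1$ the modes are as follows.

- *Slow.* Level $j-1$ is reached after $N$ searches, with no choices or arrivals in between.
- *Risky,* if $j\ge D$. One search reaches level $j-D$ with probability $\pi_j$. Otherwise search is exhausted.

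For $1\le j<D$, both modes are slow. At level $0$, and after exhaustion, search produces nothing.

*Step 2: every index policy earns at most $q^n$.* Fix a protocol. Draw each hidden value on arrival, and let $m$ be the largest drawn so far. Consider the stopping problem in which the DM observes $m$, searches in the protocol's modes, and may stop at any time to receive $m$. The protocol's modes do not depend on the hidden values.

The value $v$ of this stopping problem is at least $m$. A period without search in the original problem pays at most $m$, and $(1-\delta)m+\delta v\le v$. So $v$ bounds the payoff of every policy that follows the protocol.

Fix a search history that has just reached level $j$. Let $v_j(m)$ be the stopping value there, where $m\in[0,q^j]$ includes $Z_j$. I claim that, for some $\sigma\in[0,1]$ that may depend on the history,

$$v_j(m)\le q^j+\sigma(m-\tau_j)\qquad\text{for all }m\in[0,q^j].\tag{17}$$

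For any $\sigma\in[0,1]$, the right-hand side exceeds $m$ by $(1-\sigma)(q^j-m)+\sigma(q^j-\tau_j)\ge0$. This settles $j=0$. For $j\ge1$, it leaves only the value of continuing to be checked.

If $i<j$, then $y_j\le y_i$, so

$$\mathbb EZ_i=\tau_i-y_iq^{i+1}\le\tau_i-\tau_j.$$

The induction hypothesis at the next level $i$, together with $m\vee Z_i\le m+Z_i$, gives

$$\mathbb E\,v_i(m\vee Z_i)\le q^i+\sigma(m-\tau_j).$$

If the protocol chooses the slow mode, stopping midway yields at most $m$. Completing the $N$ searches yields at most

$$q\big[q^{j-1}+\sigma(m-\tau_j)\big]=q^j+q\sigma(m-\tau_j).$$

If it chooses the risky mode, use $\pi_jq^{j-D}=q^j-\tau_j$. Continuing yields at most

$$\pi_j\big[q^{j-D}+\sigma(m-\tau_j)\big]+(1-\pi_j)m=q^j-\pi_j\tau_j+(\pi_j\sigma+1-\pi_j)(m-\tau_j).$$

In both cases the new slope lies in $[0,1]$, which proves (17). Since $\mathbb EZ_n\le\tau_n$, we get $\mathbb E\,v_n(Z_n)\le q^n$. Hence $V^I\le q^n$.

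*Step 3: a better policy.* Choose $j_0\ge D$, independently of $H$, so that every $j>j_0$ satisfies $y_j=1/(2h_j)$ and

$$2h_j(h_j-h_{j-1})\le(1-q)\Big[\tfrac12-q^D-(h_{j-1}-h_{j-D})\Big].\tag{18}$$

This is possible by (16), because the two sides converge to $\beta$ and $(1-q)(\frac12-q^D)$.

On reaching a level $j>j_0$, the DM explores the new alternative once. If $Z_j=0$, she takes the slow mode. If $Z_j=q^j$, she takes the risky mode and, should it fail, uses that alternative forever. On reaching a level $j\le j_0$, she takes the outside option forever.

Set $\alpha_j=0$ for $j\le j_0$, and

$$\alpha_j=(1-p_j)\alpha_{j-1}+p_j\big[(1-y_j)\alpha_{j-D}+1-\pi_j\big]\qquad\text{for }j>j_0.$$

Apart from slow searches, each visited level takes at most two periods. By induction, the policy earns at least $\delta^{2j}q^j\alpha_j$ from level $j$.

Next, $\alpha_j\ge h_j-h_{j_0}$ for all $j$. This is clear for $j\le j_0$. For $j>j_0$, the induction hypothesis and $y_jh_{j-D}\le\frac12$ give

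$$(1-y_j)\alpha_{j-D}\ge h_{j-D}-h_{j_0}-\tfrac12.$$

Using $\pi_j\le q^D$, $p_j=(1-q)/(2h_j)$ and (18),

$$\alpha_j+h_{j_0}\ge h_{j-1}+p_j\Big[\tfrac12-q^D-(h_{j-1}-h_{j-D})\Big]\ge h_j.$$

*Step 4: conclusion.* By the first inequality in (16), for all sufficiently large $H$,

$$h_n-h_{j_0}>\gamma\sqrt{\tfrac12\ln H}\ge1.$$

Choose $N$ so large that $\delta^{2n}(h_n-h_{j_0})\ge\gamma\sqrt{\frac12\ln H}$. Then

$$V^*(\mathcal S_0)\ge\gamma\sqrt{\tfrac12\ln H}\;q^n\ge\gamma\sqrt{\tfrac12\ln H}\;V^I.$$

Moreover, $V^*(\mathcal S_0)\ge q^n\ge1/H$ and $V^*(\omega,\emptyset)\le1$ for all $\omega$. The assumptions of Part (3) therefore hold. ■

**Proof of Proposition 1.** *Part (1).* Let $d=8\rho$ and $v_i=(2\rho)^i$. For $i=1,\dots,d$, set

$$p_i=\frac{2^i}{2^{d+1}-2},\qquad \eta=p_1v_2,\qquad q_i=\frac{\eta}{p_iv_{i+1}}\le1,\qquad \bar v=\sum_{k=1}^dp_kv_k.$$

Let $\theta=\rho\eta/(\bar v+3\eta)$. Fix $\delta$ so close to one that $\delta^2(\mu+\theta)\ge\mu+\theta/2$ for all $\mu\in[0,\rho]$.

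Suppose a problem $\mathcal P$ of the stated kind has $V^I\le1$ and a policy earning at least $\mu$, where $0\le\mu\le\rho$. A single safe alternative gives such a problem with $\mu=1$. Construct a new problem as follows.

The initial CS has one alternative. Its first exploration pays nothing and is carried out in a mode $i\in\{1,\dots,d\}$. This reveals a value $Z$, equal to $v_{i+1}$ with probability $q_i$ and to zero otherwise. Every later exploration pays $Z$.

The first search reveals a number $k$, drawn with probability $p_k$. After $N$ further searches, the DM reaches a copy of $\mathcal P$ with payoffs multiplied by $v_k\delta^{-N}$. The last of these searches delivers the copy's initial CS.

The DM can search once and then explore in mode $k$. She keeps the alternative forever if $Z>0$, and otherwise proceeds to the copy. Since $\mu v_k\le v_{k+1}/2$, this earns at least

$$\delta^2\sum_kp_k\big[q_kv_{k+1}+(1-q_k)\mu v_k\big]\ge\delta^2(\mu\bar v+4\rho\eta)\ge\delta^2(\mu+\theta)(\bar v+3\eta).$$

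A protocol must fix $i$ without knowing $k$. Its restriction to each copy is a protocol for that copy, and so is worth at most $v_k\delta^{-N}$ there. In the protocol's single-mode problem, (2), Theorem 1(1) and the Lipschitz property therefore give

$$W(\omega_0,m)\le\sum_kp_k\big[m\vee(v_k+\delta^Nm)\big]\le\sum_kp_k(m\vee v_k)+\delta^Nm.$$

The initial alternative satisfies $\Phi(x,m)\le\mathbb E[m\vee Z]$. By Theorem 1(1), the index policy thus earns

$$\mathbb E\,\Phi(x,X_{\omega_0})\le\mathbb E\,W(\omega_0,Z)\le\bar v+q_iv_{i+1}\sum_{k\le i}p_k+\delta^Nv_{d+1}.$$

Since $\sum_{k\le i}p_k\le2p_i$, this is at most $\bar v+3\eta$ for large $N$.

Divide all payoffs by $\bar v+3\eta$. The result is a problem of the stated kind with $V^I\le1$ and a policy earning at least $\mu+\theta/2$. After finitely many repetitions, this payoff exceeds $\rho$.

*Part (2).* Take the problem constructed for Theorem 1(4), with $\gamma\sqrt{\frac12\ln H}>\rho$. Start instead with an empty CS and a preliminary search that costs $\delta q^n/(1-\delta)$ and leads to the original initial state. By Step 2 of that construction, an index policy that makes this search earns at most $-\delta q^n+\delta q^n=0$. Hence $V^I=0$. Making the search and then following the policy of Step 3 gives $C(\chi)=\delta q^n$ and $R(\chi)>\rho\,\delta q^n$. ■

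**Proof of Proposition 2.** By Poisson thinning, the numbers of undiscovered firms after any history are independent Poisson variables with means $\lambda'_\xi\le\lambda_\xi$. The vector $\lambda'$ serves as the search state.

A buyer in state $\lambda$ can retain each newly found firm of category $\xi$ with probability $\lambda'_\xi/\lambda_\xi$ and ignore the rest. She then faces exactly the problem that starts from $\lambda'$. Hence $V^*(\lambda',\emptyset)\le V^*(\lambda,\emptyset)=V^*(\mathcal S_0)$.

If $V^*(\mathcal S_0)>0$, Theorem 1(3) applies with $H=1$. If $V^*(\mathcal S_0)=0$, Lemma 1 gives $V(\chi^R)\ge0$. ■
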